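# Multi-modal contrastive learning needs one extra dimension, and its temperature follows a packing law

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLIP is trained with a user-chosen output dimension $d$ and a learned temperature $\tau$. Gui, Ma and Ma (2025) related both to the dimension $k$ of the shared latent variable when the modalities can be aligned exactly, and asked for the limit of the temperature when they cannot. We answer this question for two views of an arbitrary closed $k$-manifold with small, locally Gaussian noise of size $\varepsilon$, optimizing over all measurable encoders. The infoNCE loss reaches its information-theoretic bound in the limit if and only if $d\ge k+1$, whatever the curvature and topology. For $d=k+1$, the largest near-optimal temperature is an explicit multiple of $\varepsilon^2$, determined by the volume of the manifold. For $d\ge k+2$, it is of order $\varepsilon^{2k/(d-1)}$, with sharp dependence on the tolerance. At this temperature every near-minimizer is aligned, and its limiting distribution has the full dimension $d-1$ rather than $k$.

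## 1 Introduction

Paired measurements, such as an image and its caption, are often modeled as two views of a low-dimensional latent variable. CLIP (Radford et al., 2021) learns from such a pair $(X,Y)$ through encoders $f,g$ with values in the unit sphere $\mathbb S^{d-1}$ and a temperature $\tau>0$. Put

$$
q_1(x,y)=\frac{e^{\langle f(x),g(y)\rangle/\tau}}{\mathbb E\, e^{\langle f(x),g(Y)\rangle/\tau}},\qquad
q_2(x,y)=\frac{e^{\langle f(x),g(y)\rangle/\tau}}{\mathbb E\, e^{\langle f(X),g(y)\rangle/\tau}} .
$$

The population infoNCE loss is

$$
\mathcal L(f,g,\tau)=-\mathbb E\log q_1(X,Y)-\mathbb E\log q_2(X,Y),
$$

and it is never smaller than $-2I(X;Y)$.

Gui, Ma and Ma (2025) brought temperature optimization into the theory of this loss. Among encoders that are optimal up to a tolerance, they select those that remain so at the largest temperature. They argue that this temperature tends to zero and that the selected representations have the dimension of the shared variable. Their analysis assumes informative encoders with $f(X)=g(Y)$ almost surely, which fails as soon as the shared variable is observed with Gaussian noise. They leave the temperature beyond this regime as an open problem. We therefore ask: *for noisy views, which dimensions and temperatures allow CLIP to lose no information, and what do the resulting representations look like?*

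### 1.1 A motivating example: a noisy torus

Let $U$ be uniform on $\mathbb R^2/\mathbb Z^2$ and let $V=U+\varepsilon N$, with $N$ standard Gaussian. Let $X$ consist of $U$ and independent private coordinates, and form $Y$ from $V$ in the same way. As $\varepsilon\to0$, our results give the following.

1. With $d=2$, the loss stays bounded away from $-2I(X;Y)$ at every temperature.
2. With $d=3$, the bound is reached at $\tau=t\varepsilon^2$ for every $t<4\pi$ and for no $t>4\pi$. This happens although the torus does not embed in $\mathbb S^2$.
3. With $d=4$, the bound is reached exactly when $\tau=o(\varepsilon^{4/3})$. At temperatures of order $\varepsilon^{4/3}$, near-optimal representations of this two-dimensional variable spread over a three-dimensional region.

### 1.2 Why existing theory does not settle the question

**Perspective from alignment and identifiability.** Wang and Isola (2020) characterize the minimizers when aligned and uniform encoders exist. Zimmermann et al. (2021) recover a spherical latent variable under von Mises–Fisher noise. In both cases the data are assumed to fit the output sphere. The torus does not.

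**Perspective from approximation.** Inner products can approximate the pointwise mutual information as $d\to\infty$ (Stuart and Wolf, 2026), with an error controlled by its spectral tail (Li et al., 2026). With small noise, however, the score needs to be accurate only on likely pairs. Elsewhere it only needs to be sufficiently negative. The critical dimension and temperature both come from this freedom, which a global approximation does not use.

### 1.3 Preview of our results and contributions

**Theorem 1 (Informal).** *Let $X$ and $Y$ be views of a closed $k$-manifold with noise $\varepsilon\to0$.*

1. *CLIP can be asymptotically lossless if and only if $d\ge k+1$.*
2. *In that case the largest near-optimal temperature is of order $\varepsilon^{2k/(d-1)}$.*
3. *At that temperature, all near-minimizers are aligned and $(d-1)$-dimensional in the limit.*

The exponent expresses a packing constraint. The data have about $\varepsilon^{-k}$ distinguishable states, and the sphere has about $\tau^{-(d-1)/2}$ distinguishable locations. Three ingredients turn this count into a theorem.

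- Two inequalities assign to each positive pair a single point of the sphere, so that packing arguments apply without any alignment assumption.
- A folding construction fits the manifold into a ball of the smallest possible order of volume while preserving distances at the noise scale.
- A tearing construction removes the geometric and topological obstructions at $d=k+1$. Along the tears, the two encoders take values in interlaced lattices, which makes the cost of stretching vanish.

**Organization of paper.** Section 2 gives the model and Section 3 the main results. Sections 4 and 5 discuss related work and limitations. All proofs are in the appendix.

## 2 Noisy shared variables and near-minimizers

### 2.1 The model

Let $M$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $k\ge1$. For each small $\varepsilon>0$, let $(X,Y)$ have a law $P=P_\varepsilon$ on a product of standard Borel spaces. Limits are taken as $\varepsilon\to0$, with $M$ and $d$ fixed.

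**Assumption 1.** There are $M$-valued statistics $U=u(X)$ and $V=v(Y)$, with joint density $p_\varepsilon$, and a continuous positive probability density $\rho$ on $M$, such that:

- (A1) $I(X;Y)-I(U;V)\to0$;
- (A2) $p_\varepsilon(u,v)\le C\varepsilon^{-k}e^{-c\,\mathrm{dist}(u,v)^2/\varepsilon^2}$ for some constants $c,C>0$;
- (A3) for every $L$, uniformly over $\mathrm{dist}(u,v)\le L\varepsilon$,
$$(2\pi\varepsilon^2)^{k/2}p_\varepsilon(u,v)-\rho(u)\,e^{-\mathrm{dist}(u,v)^2/2\varepsilon^2}\to0 .$$

For example, draw a latent point from a continuous positive density. Obtain $U$ and $V$ by running independent Brownian motions from it for time $\varepsilon^2$, in two arbitrary smooth metrics $G_1,G_2$. Let $X$ be any injective measurable function of $U$ and independent private variables, and likewise for $Y$. Standard small-time heat kernel estimates give Assumption 1 for the metric $(G_1^{-1}+G_2^{-1})^{-1}$. Thus the noise may be anisotropic, vary with position, and differ between modalities.

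### 2.2 Excess loss and the largest near-optimal temperature

Let $\Pi=P_X\otimes P_Y$, and let $Q_j$ be the probability measure with density $q_j$ with respect to $\Pi$. The *excess loss* is

$$
\Delta(f,g,\tau)=I(X;Y)+\tfrac12\mathcal L(f,g,\tau)=\tfrac12 D_{\rm KL}(P\|Q_1)+\tfrac12 D_{\rm KL}(P\|Q_2). \tag{1}
$$

This is the usual variational identity (Poole et al., 2019; Gui, Ma and Ma, 2025, Appendix C.1).

**Definition 1.** Let $\Delta^*(d,\tau)$ be the infimum of $\Delta(f,g,\tau)$ over all measurable $f,g$ with values in $\mathbb S^{d-1}$. For a tolerance $\eta>0$, put

$$
\tau_\eta=\sup\{\tau>0:\ \Delta^*(d,\tau)\le\eta\}.
$$

This is the temperature threshold of Gui, Ma and Ma (2025, Appendix C.2), with noise keeping the mutual information finite in place of their discretization.

Those authors use *population normalization*, in which $f,g$ are $\mathbb R^d$-valued with $\mathbb E\|f(X)\|=\mathbb E\|g(Y)\|=1$. We treat this larger class too, setting $\Delta=\infty$ if a denominator of $q_1$ or $q_2$ is infinite with positive probability.

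## 3 Critical dimension and temperature

### 3.1 The packing law

**Theorem 2.** *Under Assumption 1, the following hold.*

1. (**Too few dimensions**) *If $d\le k$, then $\liminf_{\varepsilon\to0}\inf_{\tau>0}\Delta^*(d,\tau)>0$.*

2. (**Critical dimension**) *Let $d=k+1$ and $t_*=\big(\mathrm{vol}(\mathbb S^k)/\mathrm{vol}(M)\big)^{2/k}$. Then $\Delta^*(d,t\varepsilon^2)\to0$ for every $t\in(0,t_*)$. Conversely, $\limsup\tau/\varepsilon^2\le t_*$ along any sequence with $\Delta^*(d,\tau)\to0$. Hence*
$$
\lim_{\eta\to0}\liminf_{\varepsilon\to0}\frac{\tau_\eta}{\varepsilon^2}=\lim_{\eta\to0}\limsup_{\varepsilon\to0}\frac{\tau_\eta}{\varepsilon^2}=t_* .
$$

3. (**Surplus dimensions**) *Let $d\ge k+2$. There are $c,C,\eta_0>0$ such that, for each $\eta\le\eta_0$ and all sufficiently small $\varepsilon$,*
$$
c\ \le\ \frac{\tau_\eta}{\varepsilon^{2k/(d-1)}\,\big(\log(1/\eta)\big)^{-(d-1-k)/(d-1)}}\ \le\ C .
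$$
*Moreover, $\Delta^*(d,\tau_\varepsilon)\to0$ if and only if $\tau_\varepsilon=o(\varepsilon^{2k/(d-1)})$.*

*Parts 1 and 3 also hold under population normalization. In that class $d=k+1$ is again asymptotically lossless, and $\tau_\eta$ is of order $\varepsilon^2$ for small $\eta$.*

Part 3 describes all asymptotically optimal temperatures. In particular, any sequence of joint minimizers over $(f,g,\tau)$ has $\tau=o(\varepsilon^{2k/(d-1)})$. The value $\tau\asymp\varepsilon^2$, suggested by matching the temperature to the noise variance, is the top of the range only when $d=k+1$.

### 3.2 Near-minimizers at the largest temperature have full dimension

We measure dimension geometrically, through the law of the representation. Definition 3 of Gui, Ma and Ma (2025) allows arbitrary measurable injections. Since $\mathbb R^d$ is Borel isomorphic to $\mathbb R$, that definition read literally never exceeds one.

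**Theorem 3.** *Suppose Assumption 1 holds and $d\ge2$. Let $(f,g,\tau)$ depend on $\varepsilon$, with unit-norm encoders, $\Delta(f,g,\tau)=O(1)$ and $\liminf\tau\,\varepsilon^{-2k/(d-1)}>0$. Then:*

1. (**Alignment**) *$\tau\to0$, and $\|f(X)-g(Y)\|/\sqrt\tau$ is bounded in probability.*
2. (**Full dimension**) *Every weak limit of the law of $f(X)$, or of $g(Y)$, has a density with respect to the uniform measure on $\mathbb S^{d-1}$.*

By Theorem 2, for $d\ge k+1$ this applies to every triple with $\Delta\le\eta$ and $\tau\ge\tau_\eta/2$. So in the presence of noise, selecting the largest temperature does produce alignment. For $d\ge k+2$ it also rules out convergence to a $k$-dimensional representation.

The latent dimension remains visible in the scores. Put

$$\kappa(u)=(2\pi\varepsilon^2)^{-k/2}/\rho(u).$$

Whenever $\Delta\to0$, Lemma 1 below shows that $2\log\big(\kappa(U)/q_1(X,Y)\big)$ converges in law to $\chi^2_k$.

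### 3.3 Three dimensions suffice to leading order

The mutual information is $k\log(1/\varepsilon)+O(1)$. One might expect each missing dimension to cost $\log(1/\varepsilon)$, but the cost is much smaller.

**Proposition 1.** *Under Assumption 1, for every $k$, every $d\ge3$ and all small $\varepsilon$,*
$$\inf_{\tau>0}\Delta^*(d,\tau)\le 2k\log\log(1/\varepsilon)+C.$$

Thus encoders into $\mathbb S^2$ already capture a fraction $1-o(1)$ of the mutual information. The threshold $d=k+1$ cannot be read off the leading term of the loss.

## 4 Related work

The closest work is Gui, Ma and Ma (2025), from which we take the problem and the selection by largest temperature. Identifiability results such as Daunhawer et al. (2023) assume that the content dimension is known. For jointly Gaussian $k$-dimensional variables, Gulati et al. (2026) observe that the optimal score is an inner product in $k+2$ dimensions but not in $k$. Part 1 of Theorem 2 is a local and stable form of that rank obstruction.

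Chen et al. (2026) study local isometry of contrastive encoders through a surrogate loss. Cai et al. (2026) study low-temperature limits for encoders whose output law is assumed to have a density. Theorem 3 derives such a density from near-optimality. Bangachev et al. (2025, 2026) relate dimension to margin for finitely many pairs with a prescribed relevance pattern. In our setting the whole conditional distribution must be reproduced, on a connected latent space.

Several tools are classical. Lemma 3(a) adapts the projection used by Dudley (1974) and by Bronshteyn and Ivanov (1975) to approximate convex bodies. The folding is in the spirit of Nash (1954) and Kuiper (1955), and of the embeddings of long thin boxes in Guth (2007). The tearing uses the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8).

## 5 Discussion

The latent dimension determines both the smallest lossless output dimension and the rate at which the temperature must fall. It does not determine the dimension of the limiting representation at the largest near-optimal temperature.

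Our results concern the population loss, fixed $d$ and locally Gaussian noise. They do not say which near-minimizer gradient descent finds. The encoders in Theorem 3 are increasingly intricate as $\varepsilon\to0$, so the low dimensions observed in experiments may reflect a preference of trained networks for simpler maps. We have not identified the constant in part 3 of Theorem 2, or the exact order of the excess loss when $d\le k$.

## A Preliminaries

### A.1 Notations

We write $m=d-1$, $\xi=\mathrm{dist}(U,V)/\varepsilon$ and

$$\gamma(x,y)=\kappa(u(x))\,e^{-\mathrm{dist}(u(x),v(y))^2/2\varepsilon^2}.$$

Primes denote an independent copy, and $|\cdot|$ is the Euclidean norm. The constants $c,C$, and those in $O(\delta)$, depend only on $d$ and the model. Further dependence is shown by a subscript.

### A.2 Small-noise asymptotics

**Lemma 1.** *Under either normalization:*

(a) *The densities of $U$ and $V$ converge uniformly to $\rho$, $\xi^2$ converges in law to $\chi_k^2$, and $\mathbb P(\xi>L)\le Ce^{-cL^2}$. Also $I(X;Y)=\mathbb E\log\kappa(U)-k/2+o(1)$, and the same holds with $\kappa(V)$.*

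(b) *$\|dP/d\Pi-\gamma\|_{L^1(\Pi)}\to0$. If $\Delta\to0$, then $\|q_1-\gamma\|_{L^1(\Pi)}\to0$.*

(c) *For all $B,\delta>0$ there is $A$ such that $\Delta\le B$ implies $\mathbb P\big(q_j(X,Y)<\varepsilon^{-k}/A\big)\le\delta$ for $j=1,2$.*

*Proof.* (a) Use normal coordinates rescaled by $\varepsilon$. Then (A3) gives the limits and (A2) gives domination. For the entropy, domination follows from $|t\log t|\le C\sqrt t$ for bounded $t$. This yields

$$\mathbb E\log p_\varepsilon(U,V)=-\tfrac k2\log(2\pi e\varepsilon^2)+\int\rho\log\rho+o(1).$$

Subtract the two marginal terms and use (A1).

(b) Let $\bar r=p_\varepsilon/(p_Up_V)$, viewed as a function of $(x,y)$. Then $D_{\rm KL}(P\|\bar r\,\Pi)=I(X;Y)-I(U;V)\to0$. The same rescaling gives $\|\bar r-\gamma\|_{L^1(\Pi)}\to0$. Both claims follow from Pinsker's inequality and (1).

(c) The set $S=\{\xi\le L,\ q_j<\varepsilon^{-k}/A\}$ has $Q_j(S)\le CL^k/A$. By data processing, $P(S)\log(1/Q_j(S))\le2B+\log2$. Choose $L$ large, and then $A$. ∎

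Our constructions use unit-norm encoders that depend only on $U$ and $V$. For these, put

$$
Z(u)=\mathbb E\,e^{-|f(u)-g(V)|^2/2\tau}\le1,\qquad W=\frac{|f(U)-g(V)|^2}{2\tau}+\log\big(\kappa(U)Z(U)\big).
$$

By Lemma 1(a), uniformly over encoders and temperatures,

$$
D_{\rm KL}(P\|Q_1)=\mathbb EW-k/2+o(1). \tag{2}
$$

The symmetric formula holds for $Q_2$.

### A.3 Discretization of $M$

Fix a small $\delta>0$. Take a smooth triangulation of $M$ (Whitehead, 1940) and subdivide it finely. After a linear change of coordinates, each simplex is a Euclidean simplex in a smooth $(1+\delta)$-bi-Lipschitz chart. Intersect each simplex with the cubic grid of side $h$ in its chart. We call the pieces with nonempty interior *$h$-cells*. They cover $M$, have disjoint interiors, and are convex polytopes in their charts.

**Lemma 2.** *For small $h$, the number of $h$-cells and the number of those that are whole cubes are both $(1+O(\delta))\,\mathrm{vol}(M)h^{-k}$. The set of points within distance $s$ of a cell boundary has volume at most $Cs/h$.*

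*Proof.* Only $O_\delta(h^{1-k})$ cubes meet the boundary of a simplex, which gives the counts. A convex subset of a cube of side $h$ has surface area at most $2kh^{k-1}$, which gives the volume bound. ∎

## B Properties of inner-product scores

The next lemma attaches a point $\theta$ of the sphere to each pair of vectors. If two pairs receive nearby points, then one of the two mismatched scores is large.

**Lemma 3.**

(a) *There is a measurable map $\theta(a,b)\in\mathbb S^m$, defined for $|a|,|b|\le1$, such that with $\theta=\theta(a,b)$ and $\theta'=\theta(a',b')$,*
$$\min\{\langle a,b-b'\rangle,\ \langle a',b'-b\rangle\}\le\tfrac12|\theta-\theta'|^2 .$$

(b) *Let $a,b,a',b'$ be unit vectors. Let $\theta$ lie in the middle third of a shortest geodesic from $a$ to $b$, and likewise $\theta'$ for $a',b'$. Then*
$$\min\{\langle a,b\rangle,\langle a',b'\rangle\}-\max\{\langle a,b'\rangle,\langle a',b\rangle\}\le\tfrac94|\theta-\theta'|^2 .$$

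*Proof.* (a) If $a=0$ or $a'=0$, any choice works. For $a\neq0$, let $t>0$ solve $|b+ta|=2$, and put $\theta=(b+ta)/2$. Then $t\ge1$, and

$$
t\langle a,b-b'\rangle+t'\langle a',b'-b\rangle=2\langle\theta-\theta',b-b'\rangle-|b-b'|^2\le|\theta-\theta'|^2 .
$$

If both inner products on the left are positive, the claim follows from $t,t'\ge1$. Otherwise it is trivial.

(b) Let $\mu$ be the minimum and $s$ the whole left side. We may assume $s>0$, so neither pair is antipodal. If $a,b$ are at angle $\varphi\in(0,\pi)$ and $\theta$ is at fraction $T$ of the geodesic, then $\theta=\alpha a+\beta b$ with

$$\alpha=\frac{\sin((1-T)\varphi)}{\sin\varphi},\qquad\beta=\frac{\sin(T\varphi)}{\sin\varphi}.$$

Concavity of the sine gives $\alpha,\beta\ge1/3$. If $\varphi=0$, take $\alpha=\beta=1/2$. Now

$$
\begin{aligned}
|\theta-\theta'|^2&=|\alpha a-\alpha'a'|^2+|\beta b-\beta'b'|^2+2\langle\alpha a-\alpha'a',\beta b-\beta'b'\rangle\\
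&\ge(\alpha-\alpha')^2+(\beta-\beta')^2+2\mu(\alpha-\alpha')(\beta-\beta')+2(\alpha\beta'+\alpha'\beta)s .
\end{aligned}
$$

The first three terms have a nonnegative sum because $|\mu|\le1$. The last is at least $4s/9$. ∎

Suppose the four vectors $f(x),g(y),f(x'),g(y')$ have norm at most $B$. Applying part (a) to $f/B$ and $g/B$ gives

$$
\max\left\{\frac{q_1(x,y')}{q_1(x,y)},\ \frac{q_1(x',y)}{q_1(x',y')}\right\}\ge e^{-B^2|\theta-\theta'|^2/2\tau}. \tag{3}
$$

We also use a collision bound. If a random point $\theta\in\mathbb S^m$ lies in a fixed cap of radius $R$ on an event $E$, then

$$
\mathbb P\big(E,\,E',\,|\theta-\theta'|\le s\big)\ge c\,\mathbb P(E)^2\min\{1,(s/R)^m\}. \tag{4}
$$

To see this, split the cap into at most $C\max\{1,(R/s)^m\}$ sets of diameter at most $s$ and apply the Cauchy–Schwarz inequality.

## C Proof of Theorem 2

The proof has five steps.

- **Step 1.** If $d\le k$, the excess loss cannot vanish.
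- **Step 2.** For small $\eta$ and then small $\varepsilon$, $\Delta\le\eta$ implies $\tau^{m/2}\le C\varepsilon^k(\log(1/\eta))^{-(m-k)/2}$.
- **Step 3.** If $m=k$ and $\Delta\to0$, then $\limsup\tau/\varepsilon^2\le t_*$.
- **Step 4.** If $m>k$, there is $c_0>0$ such that, for each $r\ge1$, $\Delta^*(d,\tau)\le Ce^{-r^2/4}+o(1)$ uniformly over $\tau^{m/2}\le c_0\varepsilon^kr^{k-m}$.
- **Step 5.** If $m=k$ and $0<t<t_*$, then $\Delta^*(d,t\varepsilon^2)\to0$.

Part 1 is Step 1. Part 2 follows from Steps 3 and 5, with a diagonal argument for the double limit. Part 3 follows from Steps 2 and 4: take $r^2=4\log(2C/\eta)$ for the bounds on $\tau_\eta$, and let $\eta\to0$ or $r\to\infty$ for the equivalence.

Steps 1 and 2 are proved under population normalization, and Steps 4 and 5 construct unit-norm encoders. These four steps therefore hold in both classes.

### C.1 Proof of Step 1

Let $z_1,\dots,z_{k+2}$ be the points $0,e_1,\dots,e_k,2e_1$ of $\mathbb R^k$. The vectors $(1,z_i,|z_i|^2)$ are linearly independent, and $|z_i-z_j|^2$ is a nondegenerate bilinear form in these vectors. So the matrix $\big(-|z_i-z_j|^2/2\big)_{ij}$ is nonsingular.

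Suppose $\Delta\to0$ along a sequence. By Lemma 1(b) and averaging over $u_0\in M$, there is $u_0=u_0(\varepsilon)$ with

$$\int_{\{\mathrm{dist}(u(x),u_0)\le3\varepsilon\}}|q_1-\gamma|\,d\Pi=o(\varepsilon^k).$$

Fix a small $\delta$ and let $B_i=\exp_{u_0}(\varepsilon B(z_i,\delta))$. Independently draw $X_i$ from $P_X$ given $U\in B_i$, and $Y_j$ from $P_Y$ given $V\in B_j$.

Each conditioning event has probability at least $c_\delta\varepsilon^k$. Hence $\mathbb E|q_1-\gamma|(X_i,Y_j)=o(\varepsilon^{-k})$, while $\gamma(X_i,Y_j)\ge c\varepsilon^{-k}$. With probability tending to one, for all $i,j$,

$$\log\frac{q_1(X_i,Y_j)}{\kappa(u(X_i))}=-\tfrac12|z_i-z_j|^2+O(\delta).$$

For small $\delta$ this matrix has rank $k+2$. But its entries are $\langle f(X_i),g(Y_j)\rangle/\tau$ plus a term depending only on $i$, so its rank is at most $d+1$. Thus $d\ge k+1$. ∎

### C.2 Proof of Step 2

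Let $\eta\le e^{-32}$ and define $r\ge1$ by $32r^2=\log(1/\eta)$. By Markov's inequality and Lemma 1, there is a constant $A$ such that

$$E=\{|f(X)|\le8,\ |g(Y)|\le8,\ \xi\le A,\ q_1(X,Y)\ge\varepsilon^{-k}/A\}$$

has probability at least $1/2$. On $E$, put $\theta=\theta(f(X)/8,g(Y)/8)$.

Choose $L=Cr$ so that the set $\mathcal F=\{\xi>L\}$ has $P(\mathcal F)\le\eta$. The squared Hellinger distance is at most the KL divergence, so

$$\big(\sqrt{Q_1(\mathcal F)}-\sqrt{P(\mathcal F)}\big)^2\le2\eta .$$

Therefore $Q_1(\mathcal F)\le6\eta$.

Suppose that $E$ and $E'$ hold and $|\theta-\theta'|\le r\sqrt\tau$. By (3), one of $q_1(X,Y')$ and $q_1(X',Y)$ is at least $\eta\varepsilon^{-k}/A$. Moreover, both $(X,Y')$ and $(X',Y)$ belong to $\mathcal F$ unless $\mathrm{dist}(U,U')\le(L+A)\varepsilon$. Each of these pairs has law $\Pi$. So (4) and Markov's inequality give

$$
c\min\{1,(r\sqrt\tau)^m\}\le C(L+A)^k\varepsilon^k+\frac{2A\varepsilon^k}{\eta}\,Q_1(\mathcal F)\le Cr^k\varepsilon^k .
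$$

For small $\varepsilon$ the minimum cannot equal $1$. Hence $\tau^{m/2}\le C\varepsilon^kr^{k-m}$. ∎

### C.3 Proof of Step 3

By Step 2, $\tau\to0$. Fix $\delta\in(0,1)$ and let

$$E=\{\xi\le\delta,\ q_1(X,Y)\ge(1-\delta)\kappa(U)\}.$$

Since $e^{-\delta^2/2}>1-\delta$, we have $\gamma-q_1\ge c_\delta\gamma$ on $\{\xi\le\delta\}\setminus E$. By Lemma 1(b), this set has vanishing probability.

Let $P^\circ$ be the probability measure proportional to $\mathbf 1_E\,\rho(U)^{-1}P$. By (A3), the normalizing constant tends to $\mathbb P(\chi^2_k\le\delta^2)\,\mathrm{vol}(M)$. Hence $P^\circ\le C_\delta P$, and under $P^\circ$ the density of $U$ is at most $(1+o(1))/\mathrm{vol}(M)$.

Draw two independent pairs from $P^\circ$ and apply (3) with $B=1$. The mismatched pairs have laws bounded by $C_\delta\Pi$. So replacing $q_1$ by $\gamma$ in the numerators changes the expectation by at most $C_\delta\varepsilon^k\|q_1-\gamma\|_{L^1(\Pi)}=o(\varepsilon^k)$. We obtain

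$$
\begin{aligned}
\mathbb E^\circ e^{-|\theta-\theta'|^2/2\tau}&\le\frac1{1-\delta}\,\mathbb E^\circ e^{-(\mathrm{dist}(U,U')/\varepsilon-\delta)_+^2/2}+o(\varepsilon^k)\\
&\le\frac{\varepsilon^k}{(1-\delta)\,\mathrm{vol}(M)}\int_{\mathbb R^k}e^{-(|z|-\delta)_+^2/2}\,dz+o(\varepsilon^k).
\end{aligned}
$$

The Gaussian kernel is positive definite and rotation invariant, so the left side is smallest when $\theta$ is uniform on $\mathbb S^k$ (see also Wang and Isola, 2020). That minimum is $(1+o(1))(2\pi\tau)^{k/2}/\mathrm{vol}(\mathbb S^k)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

### C.4 Proof of Step 4

We first pack long thin boxes into a cube. The fraction of volume used must stay bounded below as the distortion tends to zero.

**Lemma 4.** *Let $m>k$ and let $K$ be a large integer. There are $a\in[K^{-C},1]$ and smooth embeddings of $(0,K)^k\times(0,a)^{m-k}$ into $(0,1)^m$ with disjoint images, whose differentials have singular values $1+O(1/K)$. The total volume of their domains is $36^{-k}$.*

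*Proof.* Consider the spiral

$$
\Psi(s,t)=(1+s/N+t)\,e^{iN\log(1+s/N)},\qquad(s,t)\in(0,N)\times(0,1/N).
$$

Its image lies in the disc of radius $3$, and its differential is within $O(1/N)$ of an orthogonal matrix. It is injective. Indeed, if $s'>s$ give the same argument modulo $2\pi$, then $s'/N\ge s/N+2\pi/N$, so the moduli differ.

Take $N=6K/a$ and rescale by $a/6$. This embeds $(0,K)\times(0,a')$ in $(0,a)^2$, where $a'=a^2/(36K)$. The domain has $1/36$ of the area of the square.

Start with $a=1$. Given boxes $(0,K)^j\times(0,a)^{m-j}$ with $j<k$, apply this embedding in two of the short directions. Split the other short sides into intervals of length $a'$, which is possible because $a/a'$ is an integer. This produces boxes with $j+1$ long sides. Repeat $k$ times. ∎

**Placing the cells.** Rescale the sphere to radius $\tau^{-1/2}$, and measure lengths in $M$ in units of $\varepsilon$. Define $R$ by $c_0R^m=r^{m-k}\varepsilon^{-k}$, so that $R\le\tau^{-1/2}$. Fix a cap of geodesic radius $R$ with centre $o$.

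Fix a small $\delta$. For a small $h=h(\delta)$, the cap contains at least $ch^{-m}$ images of the cube $[0,hR]^m$ under $(1+\delta)$-bi-Lipschitz maps, at mutual distance at least $hR$. To get them, apply the exponential map at the points of a maximal $ChR$-separated subset of the cap of half the radius.

Apply Lemma 4 in each cube with $K=\lceil\log^2(1/\varepsilon)\rceil$. We get disjoint embedded boxes $(0,2\Lambda)^k\times(0,4b)^{m-k}$ of total volume at least $cR^m$, where

$$\Lambda=KhR/2,\qquad b=ahR/4.$$

Here $b$ is at least a fixed positive power of $1/\varepsilon$. Also $\varepsilon\Lambda\to0$, because $k<m$.

In each box, call $[\Lambda/2,3\Lambda/2]^k\times\{y\}$ a *sheet* if $y\in r\mathbb Z^{m-k}\cap[b,3b]^{m-k}$. The number of sheets is at least

$$cR^mr^{k-m}\Lambda^{-k}=(c/c_0)(\varepsilon\Lambda)^{-k}.$$

For a small $c_0$, independent of $\delta$ and $r$, this exceeds the number of $\varepsilon\Lambda$-cells of $M$. Translate each rescaled cell into its own sheet. Write $z(u)$ for the position of $u$ in its box and $F_0(u)$ for its image on the sphere.

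The map $F_0$ is $(1+O(\delta))$-Lipschitz on each cell. It also satisfies

$$
|F_0(u)-F_0(v)|\ge(1-O(\delta))\min\{|z(u)-z(v)|,\ b\}, \tag{5}
$$

where $|z(u)-z(v)|=\infty$ for different boxes. Indeed, for $s\le b$ the ball of radius $s$ about $z(u)$ lies in its box. By lifting segments, its image in the cube contains the ball of radius $(1-O(1/K))s$ about the image of $z(u)$. Injectivity and disjointness then give (5).

**Gluing the cells.** Let $\chi(u)$ be the minimum of $1$ and $R^{-1}$ times the distance from $u$ to the cell boundaries. Put

$$F(u)=\exp_o\big(\chi(u)\exp_o^{-1}F_0(u)\big),\qquad G=\{\chi=1\}.$$

The map $F$ sends all cell boundaries to $o$ and is $C$-Lipschitz on the rescaled $M$. We take $f=g=\sqrt\tau\,F$. By Lemma 2,

$$\mathbb P(U\notin G)+\mathbb P(V\notin G)\le CR/\Lambda\le C_\delta\log^{-2}(1/\varepsilon).$$

**Bounding the loss.** With probability tending to one, $U$ and $V$ lie in $G$ and in the same cell. Since $\xi^2$ is uniformly integrable,

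$$\tfrac12\mathbb E|F(U)-F(V)|^2\le k/2+O(\delta)+o(1).$$

Split $Z=Z_G+Z_{G^c}$ according to whether $V\in G$. Let $u\in G$. By (5), its own cell contributes at most $1+O(\delta)+o(1)$ to $\kappa(u)Z_G(u)$. The other cells contribute at most

$$C\sum_{j\in\mathbb Z^{m-k}\setminus\{0\}}e^{-r^2|j|^2/4}+C\varepsilon^{-k}e^{-b^2/4}\le Ce^{-r^2/4}+o(1).$$

Next, let $y$ be any point of the sphere, and let $F(u_*)$ be a point of $F(G)$ nearest to it. Then $|F(u)-F(u_*)|\le2|F(u)-y|$ for $u\in G$. So (5) gives

$$\mathbb E\big[\mathbf 1_G(U)\,e^{-|F(U)-y|^2/2}\big]\le\mathbb E\big[\mathbf 1_G(U)\,e^{-|F(U)-F(u_*)|^2/8}\big]\le C\varepsilon^k .$$

By Fubini's theorem, $\mathbb E[\mathbf 1_G(U)\kappa(U)Z_{G^c}(U)]\le C\,\mathbb P(V\notin G)\to0$.

Now use $\log(\kappa Z)\le\kappa Z-1$ on $G$, and $\log(\kappa Z)\le C\log(1/\varepsilon)$ off $G$. By (2),

$$D_{\rm KL}(P\|Q_1)\le Ce^{-r^2/4}+O(\delta)+o(1).$$

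The same argument applies to $Q_2$, and no estimate depends on $\tau$. Let $\delta\to0$. ∎

### C.5 Proof of Step 5

Let $S$ be the round $k$-sphere of radius $t^{-1/2}$, with its chordal distance. Then $\mathrm{vol}(S)>\mathrm{vol}(M)$. We construct $S$-valued maps $f,g$. The unit-norm encoders $\sqrt t f$ and $\sqrt t g$ at temperature $t\varepsilon^2$ have the kernel $e^{-|f-g|^2/2\varepsilon^2}$.

For a cell $\Omega_i$ with a chosen interior point $o_i$, write $s\Omega_i$ for its dilation by $s$ about $o_i$ in its chart.

**Lemma 5.** *For each small $\delta$ there are cells $\Omega_1,\dots,\Omega_N$ covering $M$ and $(1+O(\delta))$-bi-Lipschitz maps $\phi_i:\Omega_i\to S$ with disjoint images, with the following property. For every $w\in(0,1/4)$ there is a $(C_\delta/w)$-Lipschitz map $F:M\to S$ such that, for all $i$,*

$$F=\phi_i\ \text{ on }(1-w)\Omega_i,\qquad F^{-1}\big(\phi_i((1-w)\Omega_i)\big)=(1-w)\Omega_i .$$

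*Proof.* Apply Lemma 2 to $M$ with side $h$ and to $S$ with side $(1+\delta)h$. For small $\delta$ and $h$, there are more whole cubes in $S$ than cells in $M$. Let $\phi_i$ place $\Omega_i$ in the interior of its own cube by a Euclidean isometry between the charts. Either orientation may be used.

If $k=1$, place the arcs in their cyclic order and with the same orientation, and let $F$ have constant speed on each remaining arc.

Let $k\ge2$. Since $M$ is connected, all the points $o_i$ lie in the interior $\mathcal O$ of a smoothly embedded closed disc. Let $H_0:M\to S$ be a Lipschitz map that sends $\mathcal O$ diffeomorphically onto the complement of a point, and $M\setminus\mathcal O$ to that point. Give each $\phi_i$ the orientation of $H_0$ at $o_i$.

The disc theorem states that two orientation-preserving smooth embeddings of a closed $k$-disc in a connected oriented $k$-manifold without boundary differ by a compactly supported diffeomorphism isotopic to the identity. Apply it successively to small discs about $o_1,\dots,o_N$. Each time, work in the complement of the discs already matched, which is connected because $k\ge2$. This gives a diffeomorphism $\Theta$ of $S$ such that $H=\Theta\circ H_0$ agrees with $\phi_i$ near $o_i$ for every $i$.

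Fix $s\in(0,1)$ such that $s\Omega_i\subset\mathcal O$ and $H=\phi_i$ on $s\Omega_i$. Define two homeomorphisms, both piecewise affine along rays from the centres.

- The map $T:M\to M$ is the dilation by $s$ on $(1-w)\Omega_i$ and fixes $\partial\Omega_i$. It is $(C_\delta/w)$-Lipschitz.
- The map $\Xi:S\to S$ is the dilation by $1/s$ on $\phi_i(s\Omega_i)$. It is the identity outside slight enlargements of the sets $\phi_i(\Omega_i)$ within their cubes. It is $C_\delta$-Lipschitz.

Then $F=\Xi\circ H\circ T$ equals $\phi_i$ on $(1-w)\Omega_i$. The claim about preimages holds because $T$ and $\Xi$ are bijections and each point of $H(\mathcal O)$ has exactly one preimage under $H$. ∎

Taking $f=g=F$ would be too costly, because $F$ stretches the collars of the cells. We remove this cost by rounding the two encoders differently.

**Interlaced lattices.** Put

$$
w=\log^{-2}(1/\varepsilon),\quad\ell=\varepsilon\log(1/\varepsilon),\quad D=\varepsilon\log^4(1/\varepsilon),\quad G=\bigcup_i(1-2w)\Omega_i .
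$$

Call $u,v$ *close* if $\mathrm{dist}(u,v)\le\ell$. Note that $\ell/w=o(D)$.

Let $\mathsf p$ be the stereographic projection of $S$ from $\phi_1(o_1)$. The set $F(M\setminus G)$ avoids the neighbourhood $\phi_1(\frac12\Omega_1)$ of this pole. So $\mathsf p\circ F$ is bounded and $(C_\delta/w)$-Lipschitz on $M\setminus G$.

On $G$, set $f=g=F$. For $u\notin G$, let

- $\mathsf p(f(u))$ be a point of $D\mathbb Z^k$ nearest to $\mathsf p(F(u))$;
- $\mathsf p(g(u))$ be a point of $D(\mathbb Z+\frac12)^k$ nearest to $\mathsf p(F(u))$.

There is a constant $C_1=C_1(\delta)\ge1$ with $|f-F|\le C_1D$ and $|g-F|\le C_1D$. Hence, for small $\varepsilon$,

$$|f(u)-g(v)|\le3C_1D\quad\text{whenever }u,v\text{ are close}. \tag{6}$$

Let $u,v\notin G$ be close. Each coordinate of $\mathsf p(f(u))-\mathsf p(g(v))$ is an odd multiple of $D/2$ and has absolute value less than $3D/2$. So it equals $\pm D/2$. Thus this pair realizes the *minimum* distance between the two lattices, however much $F$ stretches.

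The chordal distance satisfies $|\mathsf p^{-1}(a)-\mathsf p^{-1}(b)|^2=\omega(a)\omega(b)|a-b|^2$ for a smooth positive function $\omega$. It follows that, for close $u,v\notin G$,

$$
|f(u)-g(v')|^2\ge|f(u)-g(v)|^2-C_\delta D^3\quad\text{for all }v'\notin G. \tag{7}
$$

Indeed, by (6) we need only consider $v'$ with $|f(u)-g(v')|\le3C_1D$. For those, the values of $\omega$ at $\mathsf p(g(v))$ and $\mathsf p(g(v'))$ differ by at most $C_\delta D$.

**Separation.** Partition $M$ into the sets $(1-2w)\Omega_i$ and $M\setminus G$. Let $\mathcal B$ be the set of points within distance $10C_1D$ of $\partial G$. Its volume is at most $C_\delta D$. We claim that

$$
|f(u)-g(v')|\ge3C_1D\quad\text{if }u\notin\mathcal B\text{ and }u,v'\text{ lie in different parts}. \tag{8}
$$

One of the two points lies in some $(1-2w)\Omega_i$. If the other lies in $(1-w)\Omega_i$, then $|F(u)-F(v')|\ge\frac12\mathrm{dist}(u,v')\ge5C_1D$. Otherwise its image is outside $\phi_i((1-w)\Omega_i)$, so $|F(u)-F(v')|\ge c_\delta w\ge5C_1D$. Subtracting the two rounding errors proves (8).

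**Bounding the loss.** We bound $W$ in four cases.

1. *$U,V$ are not close.* This has probability at most $Ce^{-c\log^2(1/\varepsilon)}$, and $W=O(\varepsilon^{-2})$.
2. *They are close and $U\in\mathcal B$.* This has probability at most $C_\delta D$. By (6), $W\le C_\delta\log^8(1/\varepsilon)$.
3. *They are close and $U\notin G\cup\mathcal B$.* This has probability at most $Cw$, and $V\notin G$. By (6), (7) and (8),
$$\log Z(U)\le-\frac{|f(U)-g(V)|^2}{2\varepsilon^2}+\frac{C_\delta D^3}{\varepsilon^2}.$$
Since $D^3/\varepsilon^2\to0$, we get $W\le\log\kappa(U)+o(1)\le C\log(1/\varepsilon)$.
4. *They are close and $U\in G\setminus\mathcal B$.* Both points lie in the same set $(1-2w)\Omega_i$, where $f=g=\phi_i$. This set contributes at most $1+O(\delta)+o(1)$ to $\kappa(U)Z(U)$. By (8), the rest of $M$ contributes $o(1)$. So $W\le(1+O(\delta))\xi^2/2+O(\delta)+o(1)$.

The first three cases contribute at most $o(1)$ to $\mathbb EW$. By (2), $D_{\rm KL}(P\|Q_1)\le O(\delta)+o(1)$. The argument is symmetric in the two encoders, so the same holds for $Q_2$. Letting $\delta\to0$ completes Step 5 and the proof of Theorem 2. ∎

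## D Proof of Theorem 3

Fix a small $\delta$. By Lemma 1(c), there is $A$ such that

$$E=\{q_1(X,Y)\ge\varepsilon^{-k}/A,\ q_2(X,Y)\ge\varepsilon^{-k}/A\}$$

has probability at least $1-\delta$. Given $(X,Y)$, draw $\theta$ uniformly from the middle third of a measurably chosen shortest geodesic from $f(X)$ to $g(Y)$.

For two independent copies, consider the event

$$\mathcal C=\big\{\max\{q_1(X,Y'),\,q_2(X',Y)\}\ge e^{-3}\varepsilon^{-k}/A\big\},$$

and let $\mathcal C'$ be the same event with the copies exchanged. Both $q_1(X,Y')$ and $q_2(X',Y)$ have conditional mean one given $(X,Y,\theta)$. Hence

$$\mathbb P(\mathcal C\mid X,Y,\theta)\le CA\varepsilon^k. \tag{9}$$

If $|\theta-\theta'|\le\sqrt\tau$, then by Lemma 3(b) some mismatched similarity is at least the smaller matched similarity minus $3\tau$. That mismatched pair shares a coordinate, and hence one of its two denominators, with the matched pair of smaller similarity. Therefore

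$$E\cap E'\cap\{|\theta-\theta'|\le\sqrt\tau\}\subset\mathcal C\cup\mathcal C'. \tag{10}$$

By (4), (9) and (10), $\min\{1,\tau^{m/2}\}\le CA\varepsilon^k$. So $\tau\to0$. By hypothesis, $\varepsilon^k/\tau^{m/2}$ is eventually bounded by some constant $B$.

**Alignment.** Let $E_L=E\cap\{|f(X)-g(Y)|\ge L\sqrt\tau\}$. On $E_L$, the point $\theta$ is uniform on an arc of length at least $L\sqrt\tau/3$. Given both pairs and $\theta'$, the probability that $|\theta-\theta'|\le\sqrt\tau$ is therefore at most $C/L$. The events $\mathcal C,\mathcal C'$ depend only on the two pairs. So (4), (9) and (10) give

$$c\,\mathbb P(E_L)^2\,\tau^{m/2}\le CA\varepsilon^k/L .$$

Thus $\mathbb P\big(|f(X)-g(Y)|\ge L\sqrt\tau\big)\le\delta+(CAB/L)^{1/2}$. This proves part 1.

**Full dimension.** Let $\mathcal K$ be an open cap of radius $r\ge\sqrt\tau$, and let $E_{\mathcal K}=E\cap\{\theta\in\mathcal K\}$. The same three inequalities give

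$$c\,\mathbb P(E_{\mathcal K})^2(\sqrt\tau/r)^m\le2\,\mathbb P(E_{\mathcal K}\cap\mathcal C)\le CA\varepsilon^k\,\mathbb P(E_{\mathcal K}).$$

Hence $\mathbb P(E_{\mathcal K})\le CABr^m$.

By part 1, the laws of $f(X)$, $g(Y)$ and $\theta$ have the same weak limits. Let $\mu$ be one of them. Along a further subsequence, the measures $\mathbb P(E,\ \theta\in\cdot\,)$ converge to a measure $\mu_\delta\le\mu$ of mass at least $1-\delta$. This measure gives mass at most $CABr^m$ to every open cap of radius $r$, so it has a bounded density. The singular part of $\mu$ therefore has mass at most $\delta$, and $\delta$ was arbitrary. ∎

## E Proof of Proposition 1

It suffices to take $d=3$. Let $\ell=\varepsilon\log(1/\varepsilon)$ and $h=\varepsilon\log^2(1/\varepsilon)$. Divide $M$ into $h$-cells, numbered $1,\dots,N$ with $N\asymp h^{-k}$, and assign each boundary point to one adjacent cell. Let $t(u)$ be the distance from $u$ to the cell boundaries, divided by $\ell$.

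Let $z_{i,j}\in\mathbb S^2$ have longitude $2\pi i/N$ and colatitude $j\pi/8$, so that $z_{i,0}$ is the north pole. For $u$ in cell $i$, put

$$
f(u)=\begin{cases}z_{i,0},&t(u)\le2,\\ z_{i,2},&t(u)>2,\end{cases}\qquad
g(u)=\begin{cases}z_{i,1},&t(u)\le4,\\ z_{i,3},&t(u)>4.\end{cases}
$$

Take $\tau=N^{-3}$. Shifting the score by a constant does not change the loss, so we use

$$s(u,v)=\big(\langle f(u),g(v)\rangle-\cos(\pi/8)\big)/\tau\le0 .$$

Suppose $\mathrm{dist}(u,v)\le\ell$. If $t(u)\le2$, then $t(v)\le3$. If $t(u)>2$, then $u$ and $v$ lie in the same cell. In both cases the angle between $f(u)$ and $g(v)$ is exactly $\pi/8$, so $s(u,v)=0$. Therefore

$$\mathbb E\,s(U,V)\ge-2N^3\,\mathbb P\big(\xi>\log(1/\varepsilon)\big)=-o(1).$$

If $u,v$ lie in different cells, and $t(u)>2$ or $t(v)>4$, then $s(u,v)\le-cN^{-2}/\tau=-cN$. So $\mathbb E\,e^{s(u,V)}\le Ch^k$ when $t(u)>2$, and $\mathbb E\,e^{s(U,v)}\le Ch^k$ when $t(v)>4$. Both expectations are always at most $1$. By Lemma 2, the exceptional points have probability at most $C\ell/h=C/\log(1/\varepsilon)$. Hence

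$$-\tfrac12\mathcal L(f,g,\tau)\ge\Big(1-\frac{C}{\log(1/\varepsilon)}\Big)\big(k\log(1/h)-C\big)-o(1)\ge k\log(1/h)-C .$$

By Lemma 1(a), $I(X;Y)=k\log(1/\varepsilon)+O(1)$. So $\Delta\le2k\log\log(1/\varepsilon)+C$. ∎
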